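# AN ALMOST EVERYWHERE S-LEMMA: DIMENSION-FREE PARABOLIC SEPARATION FOR QUADRATIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a quadratic function on a real vector space of arbitrary dimension, subject to $m$ quadratic constraints of equality, inequality or conic type. We assume that the classical Lagrangian dual function is finite on a nonempty open set of multipliers. No convexity, constraint qualification or attainment is required. We prove that, for almost every feasible right-hand side, the image of the problem admits a regular separation by a parabolic function. Equivalently, the augmented Lagrangian dual has no gap and has a solution. On the sublevel sets of a tilted value function, the right-hand sides for which a penalty parameter $c$ is insufficient have measure $O(c^{-1/2})$. The constant depends on $m$ and on two scale parameters, but not on the number of variables. The rate is optimal for $m\ge2$, and the almost everywhere statement fails for polynomials of degree four. Applications concern exact penalty functions, joint numerical ranges, multiplier rules in separable Hilbert spaces, and the average number of strict local minimizers.

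**Keywords.** Augmented Lagrangian; Exact penalty function; Image space analysis; Joint numerical range; Regularity condition; S-lemma.

## 1. Introduction

Duality for a constrained problem is a question about its image, the set of values taken jointly by the objective and the constraints. In image space analysis [1], optimality is the disjointness of the image from a fixed convex cone, and a dual solution is a function that separates the two sets. For convex problems, linear functions suffice under a constraint qualification. For nonconvex problems, one would like to know which nonlinear functions suffice, and when.

Yao, Tammer and Günther [2], continuing the work of Dien et al. [3], studied two image regularity conditions that involve no convex hull. The first yields a regular separation by a Gerstewitz function, and the second characterizes exact penalization. They proposed strong duality as the next step, and Peng et al. [4] showed that a condition of the second kind characterizes strong duality for the sharp augmented Lagrangian. Two difficulties remain. The conditions are assumptions on the unknown image. Moreover, the separation function of [2] is built from that image, so it is as complicated as the problem itself.

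Both difficulties disappear for a quadratic objective and one strictly feasible quadratic inequality. The S-lemma then gives a linear separation in every dimension, without convexity of the data [5]. It rests on the convexity of the joint range of two quadratic forms [6, 7]. With two constraints the S-lemma is false, and its extensions require additional structure; see [5, 8, 9].

Another approach is to ask for regularity only at typical right-hand sides. Exact penalties and augmented Lagrange multipliers exist for a dense set of right-hand sides under mild assumptions [10, 11, 12]. For finitely many inequalities, monotonicity of the value function gives calmness almost everywhere [13], but this argument covers neither equalities nor augmented multipliers. In finite dimensions, Sard's theorem and semialgebraic geometry give much more [14, 15, 16].

These tools depend on the number $n$ of variables. Sard's theorem fails in Hilbert space [17], and its quantitative versions rely on counting connected components [18]. For $m$ quadratic functions such counts are at most $n^{O(m)}$ [19, 20], and they do grow with $n$ already for three quadrics [21].

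The aim of this paper is to show that a form of the S-lemma survives for any number of constraints, uniformly in the dimension. Let $f$ and $g=(g_1,\dots,g_m)$ be quadratic, and let $V(z)$ be the infimum of $f$ subject to $g(x)=z$. Suppose that the classical dual function is finite on a nonempty open set. We prove that, for almost every feasible $z$, there are $\lambda\in\mathbb R^m$ and $c>0$ such that

$$\forall x:\qquad f(x)-\langle\lambda,g(x)-z\rangle+\frac c2|g(x)-z|^2\ \ge\ V(z). \tag{1.1}$$

The corresponding statement holds for inequality and conic constraints. After a normalization of scale, a prescribed $c$ works outside a set of measure at most $C_m/\sqrt c$, where $C_m$ is explicit and depends only on $m$ (Theorem 4.1). In a fixed finite dimension, the qualitative statement also follows from semialgebraicity of $V$. To our knowledge, the uniform estimate and the infinite-dimensional statement are new.

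The proof touches the image by paraboloids and applies the area formula, as in the Alexandrov–Bakelman–Pucci method [22, 23]. At a contact point the Lagrangian has Morse index bounded in terms of $m$, a familiar fact in the theory of quadratic maps [24]. After homogenization and a small perturbation, almost all contact points are therefore gradients of the first few eigenvalues of a matrix pencil; compare [25]. By Ky Fan's principle [26], these eigenvalues are differences of concave functions whose Lipschitz constants do not depend on $n$. Hessian minors of such differences can be controlled by those of convex functions, an idea also used in [27]. Together, these facts replace the missing convexity of the image.

Section 2 introduces the parabolic separation functions and lists the standard results that we use. Section 3 proves the separation estimate for quadratic forms. Section 4 derives image regularity, strong duality and their applications, and shows that the rate and the degree are optimal. Section 5 concludes.

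## 2. Preliminaries

In $\mathbb R^d$, we write $|\cdot|$ for the Euclidean norm, $B(a,r)$ for a closed ball, $\operatorname{vol}$ for Lebesgue measure, and $\omega_d:=\operatorname{vol}B(0,1)$. The open $\varepsilon$-neighborhood of a set $W$ is denoted by $W_\varepsilon$.

Let $X$ be a real vector space. A function on $X$ is *quadratic* if it has the form $f(x)=b(x,x)+\ell(x)+a$, with $b$ symmetric bilinear and $\ell$ linear. Its homogenization is the quadratic form $f^h(t,x):=b(x,x)+t\ell(x)+at^2$.

Let $f:X\to\mathbb R$ and the components of $g:X\to\mathbb R^m$ be quadratic. Let $K\subseteq\mathbb R^m$ be a closed convex pointed cone with dual cone $K^*$. The interior of $K$ may be empty; the choice $K=\{0\}^p\times\mathbb R_+^{m-p}$ gives equalities and inequalities. We consider

$$V(z):=\inf\{f(x):\ x\in X,\ g(x)-z\in K\},\qquad z\in\mathbb R^m. \tag{$P_z$}$$

We call $z$ *feasible* if $V(z)<+\infty$. When $V(z)$ is finite, put

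$$\mathscr K_z:=\{(V(z)-f(x),\,g(x)-z):x\in X\},\qquad \mathscr H:=(0,\infty)\times K,$$

$$\mathscr E_z:=\mathscr K_z-\operatorname{cl}\mathscr H,\qquad \mathscr H_u:=(0,\infty)\times\{0\}.$$

If $(P_z)$ has a solution, these are the sets used in [2]. The stronger of the two image regularity conditions of [2] is

$$\operatorname{cl}\operatorname{cone}\mathscr E_z\cap\mathscr H_u=\emptyset. \tag{IRC2}$$

**Definition 2.1.** For $\lambda\in\mathbb R^m$ and $c>0$, the *parabolic separation function* is

$$w_{\lambda,c}(u,v):=u+\sup_{k\in K}\Big\{\langle\lambda,v-k\rangle-\frac c2|v-k|^2\Big\}.$$

This is the Gerstewitz function of the set $\{w_{\lambda,c}\le0\}$ in the direction $(1,0)$. It is positive on $\mathscr H$, as one sees by taking $k=v$. Hence it separates $\mathscr K_z$ and $\mathscr H$ *regularly* exactly when it is nonpositive on $\mathscr K_z$. The associated Lagrange type function is the augmented Lagrangian of [10]:

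$$L_c(x,\lambda;z):=-w_{\lambda,c}(-f(x),g(x)-z)=f(x)+\frac c2\operatorname{dist}\Big(g(x)-z-\frac\lambda c,K\Big)^2-\frac{|\lambda|^2}{2c}.$$

The next proposition is standard [10, 12] and does not use that the data are quadratic.

**Proposition 2.1.** *Let $V(z)$ be finite.*

(i) *The function $w_{\lambda,c}$ separates $\mathscr K_z$ and $\mathscr H$ regularly if and only if $\inf_xL_c(x,\lambda;z)=V(z)$, and if and only if*

$$\forall z'\in\mathbb R^m:\qquad V(z')\ge V(z)+\langle\lambda,z'-z\rangle-\frac c2|z'-z|^2. \tag{2.1}$$

*In this case $\lambda\in K^*$, and $(\bar x,\lambda)$ is a saddle point of $L_c(\cdot,\cdot;z)$ for every solution $\bar x$ of $(P_z)$.*

(ii) *For $\rho\ge0$, one has $\inf_x\{f(x)+\rho\operatorname{dist}(g(x)-z,K)\}=V(z)$ if and only if*

$$\forall z'\in\mathbb R^m:\qquad V(z')\ge V(z)-\rho|z'-z|. \tag{2.2}$$

*In this case (IRC2) holds.*

*Proof.* A point $x$ is feasible for $(P_{z'})$ exactly when $z'=g(x)-k$ for some $k\in K$. Hence (2.1) says that $L_c(\cdot,\lambda;z)\ge V(z)$, that is, $w_{\lambda,c}\le0$ on $\mathscr K_z$. Moreover, $L_c(x,\lambda';z)\le f(x)$ for every feasible $x$ and every $\lambda'$. This gives the equivalences in (i) and the saddle point property. For $k\in K$ and $t>0$ we have $V(z-tk)\le V(z)$. Letting $t\downarrow0$ in (2.1) gives $\langle\lambda,k\rangle\ge0$.

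The equivalence in (ii) follows in the same way. Under (2.2), the closed cone $\{(u,v):u\le\rho\operatorname{dist}(v,K)\}$ contains $\mathscr K_z$. It is stable under subtraction of $\operatorname{cl}\mathscr H$ and does not meet $\mathscr H_u$. $\square$

Our assumption on the problem is the following.

**Definition 2.2.** Condition (D) holds if there are $\lambda_0\in\mathbb R^m$, $r>0$ and $M\in\mathbb R$ such that $B(\lambda_0,r)\subseteq K^*$ and

$$\forall x\in X,\ \forall\lambda\in B(\lambda_0,r):\qquad f(x)-\langle\lambda,g(x)\rangle\ge-M. \tag{D}$$

**Remark 2.1.** The dual function $\lambda\mapsto\inf_x\{f(x)-\langle\lambda,g(x)\rangle\}$ is concave. Hence (D) holds if and only if this function is finite on a nonempty open subset of $\mathbb R^m$ contained in $K^*$. The condition does not involve $z$.

Since $K$ is pointed, $\operatorname{int}K^*$ is dense in $K^*$. For continuous data on a Hilbert space, (D) therefore holds whenever $f-\langle\lambda,g\rangle$ is strongly convex for some $\lambda\in K^*$. This covers strongly convex objectives, and arbitrary objectives when one of the constraints is a ball constraint.

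We use three standard results.

**(F1)** *Area formula* [28]. If $O\subseteq\mathbb R^d$ is open, $F:O\to\mathbb R^d$ is $C^1$ and $\Lambda\subseteq O$ is Borel, then

$$\int_\Lambda|\det DF|=\int_{\mathbb R^d}\#\big(\Lambda\cap F^{-1}(\zeta)\big)\,d\zeta.$$

**(F2)** *Eigenvalues* [26, 29]. Let $A(\lambda)=A_0+\sum_{i=1}^d\lambda_iA_i$ be a real symmetric $n\times n$ pencil with eigenvalues $\mu_1(\lambda)\le\dots\le\mu_n(\lambda)$. Put $s_k:=\mu_1+\dots+\mu_k$ and $s_0:=0$. Then

$$s_k(\lambda)=\min\Big\{\sum_{j=1}^k\langle A(\lambda)y_j,y_j\rangle:\ y_1,\dots,y_k\text{ orthonormal}\Big\}.$$

On the open set $O_k$ where $\mu_k$ is a simple eigenvalue, $s_{k-1}$ and $s_k$ are analytic. There, $\nabla\mu_k(\lambda)=(\langle A_iy,y\rangle)_{i=1}^d$, where $y$ is a corresponding unit eigenvector.

**(F3)** *Semialgebraic dimension* [30]. Semialgebraic maps do not increase dimension. A semialgebraic subset of $\mathbb R^d$ of dimension less than $d$ is null, and so is the boundary of any semialgebraic set. If a semialgebraic set in $\mathbb R^a\times\mathbb R^b$ has dimension less than $a+d$, then its fibers over a dense subset of $\mathbb R^a$ have dimension less than $d$.

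## 3. Parabolic Separation for Quadratic Forms

We begin with three lemmas. The first is the source of all dimension-free constants.

**Lemma 3.1.** *Let $\psi_1,\psi_2:\mathbb R^d\to\mathbb R$ be concave and Lipschitz, with Lipschitz constants of sum at most $\ell$. Suppose that both are $C^2$ on an open set $O$, and put $\mu:=\psi_1-\psi_2$. Then:*

(i) $\displaystyle\int_O|\det D^2\mu|\le\omega_d\ell^d$.

(ii) *For $0<\varepsilon\le1$ and every Borel set $\Lambda\subseteq O\cap B(0,2/\varepsilon)$,*

$$\int_\Lambda|\det(D^2\mu-\varepsilon^2I)|\le\int_\Lambda|\det D^2\mu|+\omega_d(\ell+2)^d\,\varepsilon.$$

*Proof.* The function $\Psi:=-\psi_1-\psi_2$ is convex and $\ell$-Lipschitz. On $O$, put $P:=D^2\Psi$ and $H:=D^2\mu$. Then $-P\preceq H\preceq P$, and the same holds for all principal submatrices $P_J,H_J$. Consequently

$$|\det H_J|\le\det P_J. \tag{3.1}$$

Indeed, if $P_J\succ0$, the eigenvalues of $P_J^{-1/2}H_JP_J^{-1/2}$ lie in $[-1,1]$. The general case follows by replacing $P_J$ with $P_J+tI$ and letting $t\downarrow0$.

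For $t>0$, the map $\lambda\mapsto\nabla\Psi(\lambda)+t\lambda$ is strictly monotone on $O$, hence injective. It sends $O\cap B(0,a)$ into $B(0,\ell+ta)$. By (F1),

$$\int_{O\cap B(0,a)}\det(P+tI)\le\omega_d(\ell+ta)^d. \tag{3.2}$$

Since $|\det H|\le\det P\le\det(P+tI)$, letting $t\downarrow0$ and then $a\to\infty$ proves (i).

For (ii), expand the determinant in principal minors and use (3.1):

$$|\det(H-\varepsilon^2I)|\le|\det H|+\sum_{|J|<d}\varepsilon^{2(d-|J|)}\det P_J\le|\det H|+\varepsilon\det(P+\varepsilon I).$$

Now integrate over $\Lambda$ and apply (3.2) with $t=\varepsilon$ and $a=2/\varepsilon$. $\square$

In the next two lemmas, the notation is that of (F2).

**Lemma 3.2.** *Fix $A_1,\dots,A_d$. Let $\Sigma(A_0)$ be the set of pairs $(\lambda,y)$ such that $y$ is a unit eigenvector of $A(\lambda)$ for a multiple eigenvalue. Then $\dim\Sigma(A_0)<d$ for a dense set of symmetric matrices $A_0$.*

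*Proof.* Put $a:=n(n+1)/2$. For a fixed unit vector $y$, the symmetric matrices having $y$ as an eigenvector form a linear space of dimension $a-n+1$. Those for which the eigenvalue of $y$ is multiple form a proper algebraic subset. The semialgebraic set of all such pairs (matrix, $y$) therefore has dimension at most $(a-n)+(n-1)=a-1$.

The map $(A_0,\lambda,y)\mapsto(A(\lambda),y,\lambda)$ is a linear bijection. Hence the triples with $(\lambda,y)\in\Sigma(A_0)$ form a set of dimension at most $a-1+d$. The assertion follows from (F3). $\square$

We call $A_0$ *generic* if $\dim\Sigma(A_0)<d$.

**Lemma 3.3.** *Let $A(\lambda)y=\mu y$ with $|y|=1$. Suppose that $\langle(A(\lambda)-\mu I)h,h\rangle\ge0$ for all $h$ orthogonal to $y,A_1y,\dots,A_dy$. Then $\mu=\mu_k(\lambda)$ for some $k\le d+1$.*

*Proof.* The sum of the eigenspaces for eigenvalues below $\mu$ is orthogonal to $y$. If its dimension exceeded $d$, it would contain a vector $h\ne0$ orthogonal to all $A_iy$. This vector would violate the hypothesis. $\square$

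We now prove the separation estimate. Put

$$\gamma_d:=(d+1)(2d+3)^d\omega_d.$$

**Theorem 3.1.** *Let $N,q_0,q_1,\dots,q_d$ be quadratic forms on a real vector space $Y$, and let $q:=(q_1,\dots,q_d)$. Suppose that $0\le q_0\le N$, that $|q|\le N$, and that $S:=\{N=1\}$ is nonempty. Put*

$$W:=q(S),\qquad \varphi(\zeta):=\inf\{q_0(y):\ y\in S,\ q(y)=\zeta\}.$$

*For each $0<\varepsilon\le1$, there is a Borel set $G\subseteq\operatorname{int}W$ with*

$$\operatorname{vol}(W_\varepsilon\setminus G)\le\gamma_d\,\varepsilon \tag{3.3}$$

*such that every $\zeta\in G$ admits $\lambda\in B(0,2/\varepsilon)$ satisfying*

$$\forall y\in S:\qquad q_0(y)+\langle\lambda,q(y)-\zeta\rangle+\frac{|q(y)-\zeta|^2}{2\varepsilon^2}\ge\varphi(\zeta). \tag{3.4}$$

*Proof.* The forms $N\pm q_i$ are positive semidefinite. Hence every null vector of $N$ lies in the radical of each $q_i$. Passing to the quotient, we may assume that $N$ is the square of an inner product norm.

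In Steps 1–3, suppose that $Y=\mathbb R^n$, that $N(y)=|y|^2$ and $q_i(y)=\langle A_iy,y\rangle$, and that $A_0$ is generic. We first construct $G$ as a subset of $W$.

*Step 1: contact points.* Fix $\eta\in W_\varepsilon$, and let $y$ minimize $q_0+|q-\eta|^2/(2\varepsilon^2)$ on $S$. Put

$$\lambda:=\frac{q(y)-\eta}{\varepsilon^2}.$$

The minimum is at most $3/2$ and $q_0\ge0$, so $|\lambda|\le\sqrt3/\varepsilon$. Expanding the square around $q(y)$ turns minimality into

$$\forall y'\in S:\qquad\langle A(\lambda)y',y'\rangle+\frac{|q(y')-q(y)|^2}{2\varepsilon^2}\ge\langle A(\lambda)y,y\rangle. \tag{3.5}$$

The second term has zero derivative at $y'=y$. Therefore $A(\lambda)y=\mu y$ for some $\mu$.

Let $h$ be a unit vector orthogonal to $y,A_1y,\dots,A_dy$, and take $y'=y\cos t+h\sin t$. Then $q(y')-q(y)=O(t^2)$, and (3.5) becomes

$$\sin^2t\,\langle(A(\lambda)-\mu I)h,h\rangle+O(t^4)\ge0.$$

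By Lemma 3.3, $\mu=\mu_k(\lambda)$ for some $k\le d+1$.

For $k\le\min\{d+1,n\}$, let $\Lambda_k$ be the set of $\lambda\in O_k\cap B(0,2/\varepsilon)$ for which (3.5) holds when $y$ is a unit eigenvector for $\mu_k(\lambda)$. These sets are semialgebraic. Define

$$G:=\bigcup_k\nabla\mu_k(\Lambda_k)\subseteq W.$$

If the eigenvalue obtained from $\eta$ is multiple, then $\eta$ belongs to the image of $\Sigma(A_0)$ under $(\lambda,y)\mapsto q(y)-\varepsilon^2\lambda$. This image is null. Otherwise, $\lambda\in\Lambda_k$ and $\eta=\nabla\mu_k(\lambda)-\varepsilon^2\lambda$. Thus (F1) gives

$$\operatorname{vol}W_\varepsilon\le\sum_k\int_{\Lambda_k}|\det(D^2\mu_k-\varepsilon^2I)|. \tag{3.6}$$

*Step 2: almost every contact point is counted once.* Let $\lambda\in\Lambda_k$, with unit eigenvector $y$, and put $\zeta:=\nabla\mu_k(\lambda)=q(y)$. Restricting (3.5) to points with $q(y')=\zeta$ shows that $q_0(y)=\varphi(\zeta)$. Hence (3.4) holds, and

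$$\mu_k(\lambda)=\varphi(\zeta)+\langle\lambda,\zeta\rangle. \tag{3.7}$$

Inequality (3.4) also gives

$$\forall\zeta'\in W:\qquad\varphi(\zeta')+\frac{|\zeta'|^2}{2\varepsilon^2}\ge\varphi(\zeta)+\frac{|\zeta|^2}{2\varepsilon^2}+\Big\langle\frac\zeta{\varepsilon^2}-\lambda,\ \zeta'-\zeta\Big\rangle. \tag{3.8}$$

If $G\ne\emptyset$, let $\Phi(\zeta')$ be the supremum of the right-hand sides of (3.8) over all pairs $(k,\lambda)$ with $\lambda\in\Lambda_k$. These affine functions have bounded coefficients, so $\Phi$ is finite and convex on $\mathbb R^d$. By (3.8), each of them agrees with $\Phi$ at its own point $\zeta$. Thus $\zeta/\varepsilon^2-\lambda\in\partial\Phi(\zeta)$.

Since $\Phi$ is differentiable almost everywhere, almost every $\zeta\in G$ determines $\lambda$. It then determines $k$, because the eigenvalue in (3.7) is simple. By (F1),

$$\sum_k\int_{\Lambda_k}|\det D^2\mu_k|=\operatorname{vol}G. \tag{3.9}$$

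This identity is trivial if $G=\emptyset$.

*Step 3: comparison of the integrals.* Since $|q|\le1$ on $S$, (F2) shows that $s_k$ is concave and $k$-Lipschitz. Lemma 3.1 therefore applies to $\mu_k=s_k-s_{k-1}$ on $O_k$, with $\ell=2d+1$. Combining it with (3.6) and (3.9), we obtain

$$\operatorname{vol}W_\varepsilon\le\operatorname{vol}G+\gamma_d\,\varepsilon.$$

*Step 4: the general case.* Choose $y_1,y_2,\dots\in S$ whose images are dense in the set $(q_0,q)(S)\subseteq\mathbb R^{d+1}$. Put

$$Y_j:=\operatorname{span}\{y_1,\dots,y_j\},\qquad S_j:=S\cap Y_j,\qquad W^j:=q(S_j).$$

By Lemma 3.2, there is a generic form $q_0^j$ on $Y_j$ with $0\le q_0^j\le N$ and $|q_0^j-q_0|\le1/j$ on $S_j$. Steps 1–3 give sets $G_j\subseteq W^j$ with

$$\operatorname{vol}G_j\ge\operatorname{vol}(W^j)_\varepsilon-\gamma_d\,\varepsilon.$$

Let $G$ consist of the points belonging to infinitely many $G_j$. All $G_j$ lie in $B(0,1)$, and the sets $(W^j)_\varepsilon$ increase to $W_\varepsilon$. Hence

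$$\operatorname{vol}G\ge\limsup_j\operatorname{vol}G_j\ge\operatorname{vol}W_\varepsilon-\gamma_d\,\varepsilon,$$

which is (3.3).

Let $\zeta\in G$. For infinitely many $j$, there is $\lambda_j\in B(0,2/\varepsilon)$ such that

$$\forall y\in S_j:\qquad q_0(y)+\langle\lambda_j,q(y)-\zeta\rangle+\frac{|q(y)-\zeta|^2}{2\varepsilon^2}\ge\varphi(\zeta)-\frac2j.$$

A cluster point $\lambda$ of these vectors satisfies (3.4) at every $y_i$. By density of the images, it satisfies (3.4) on $S$. Finally, removing the null set $\bigcup_j\operatorname{bd}W^j$ from $G$ gives $G\subseteq\operatorname{int}W$. $\square$

Joint numerical ranges need not be convex. The case $q_0=0$ shows that they nevertheless share two basic metric properties of convex sets.

**Corollary 3.1.** *Let $T_1,\dots,T_d$ be bounded self-adjoint operators on a nonzero real or complex Hilbert space. Suppose that $W:=\{(\langle T_iy,y\rangle)_{i=1}^d:\|y\|=1\}$ is contained in $B(0,1)$. Then $\operatorname{bd}W$ is null, and $W$ has perimeter at most $\gamma_d$.*

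*Proof.* Theorem 3.1 gives $\operatorname{vol}(W_\varepsilon\setminus\operatorname{int}W)\le\gamma_d\varepsilon$, which proves the first assertion. The functions $\max\{0,1-\operatorname{dist}(\cdot,W)/\varepsilon\}$ have total variation at most $\gamma_d$ and converge in $L^1$ to the indicator of $W$. The second assertion follows from lower semicontinuity of total variation. $\square$

## 4. Image Regularity Conditions and Applications

We return to $(P_z)$. Condition (D) gives $V(z)\ge\langle\lambda,z\rangle-M$ for all $\lambda\in B(\lambda_0,r)$. Therefore

$$V(z)-\langle\lambda_0,z\rangle+M\ge r|z|. \tag{4.1}$$

For $R>0$, define

$$\Omega_R:=\{z\in\mathbb R^m:\ V(z)-\langle\lambda_0,z\rangle+M\le rR\}.$$

Then $\Omega_R\subseteq B(0,R)$, the function $V$ is finite on $\Omega_R$, and these sets increase to the set of all feasible right-hand sides. Put

$$C_m:=8^{m+1}\gamma_{m+1}.$$

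The following is the main result.

**Theorem 4.1.** *Let $f$ and $g$ be quadratic on a real vector space, and let (D) hold. For all $R>0$ and $c\ge r/R$, there is a Borel set $E\subseteq\mathbb R^m$ with*

$$\operatorname{vol}E\le C_mR^m\sqrt{\frac r{cR}}$$

*such that the following assertions hold for every $z\in\Omega_R\setminus E$.*

(i) *For some $\lambda\in K^*$, the function $w_{\lambda,c}$ separates $\mathscr K_z$ and $\mathscr H$ regularly.*

(ii) *The exact penalty inequality (2.2) holds with $\rho=|\lambda_0|+3\sqrt{crR}$. In particular, (IRC2) holds.*

*Proof.* Put $\varepsilon:=\sqrt{r/(cR)}\le1$ and

$$\widehat V(\xi):=\frac{V(R\xi)-R\langle\lambda_0,\xi\rangle+M}{rR}.$$

By (4.1), $\widehat V(\xi)\ge|\xi|$. Moreover, $R\xi\in\Omega_R$ if and only if $\widehat V(\xi)\le1$.

*Homogenization.* Choose a set $\Gamma\subseteq K$ whose finite nonnegative combinations form $K$; for instance, $\Gamma=K$. Let $Y$ be the space of tuples $(t,x,a,\sigma)$, where $t,\sigma\in\mathbb R$, $x\in X$, and $a=(a_k)_{k\in\Gamma}$ is a finitely supported real family. Define

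$$Z:=\frac1R\Big(g^h(t,x)-\sum_{k\in\Gamma}a_k^2\,k\Big),\qquad U:=\frac{f^h(t,x)-R\langle\lambda_0,Z\rangle+Mt^2}{rR}.$$

Then $\widehat V(\xi)=\inf\{U:\ t=1,\ Z=\xi\}$, so $U\ge|Z|$ when $t=1$. This inequality extends to $t\ne0$ by homogeneity, and to $t=0$ by continuity in $t$. Hence Theorem 3.1 applies with $d=m+1$ to

$$N:=t^2+U+\sigma^2,\qquad q_0:=U,\qquad q:=(t^2,Z). \tag{4.2}$$

Let $W$, $\varphi$ and $G$ be as in that theorem.

For $\tau\in[1/8,1/4]$, we have

$$\widehat V(\xi)<3\quad\Longrightarrow\quad(\tau,\tau\xi)\in W\ \text{ and }\ \varphi(\tau,\tau\xi)=\tau\widehat V(\xi). \tag{4.3}$$

Indeed, homogeneity gives $\varphi(\tau,\tau\xi)\ge\tau\widehat V(\xi)$. Conversely, take $(1,x,a)$ with $Z=\xi$ and $U<3$, and multiply it by $\sqrt\tau$. Since $\tau(1+U)<1$, we can choose $\sigma$ so that $N=1$. This gives the reverse inequality.

*The exceptional set.* By (3.3) and Fubini's theorem, there is $\tau\in[1/8,1/4]$ for which the section of $W_\varepsilon\setminus G$ with first coordinate $\tau$ has measure at most $8\gamma_{m+1}\varepsilon$. Fix this $\tau$ and put

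$$E:=\{R\xi:\ (\tau,\tau\xi)\in W_\varepsilon\setminus G\}.$$

Then $\operatorname{vol}E\le(R/\tau)^m\,8\gamma_{m+1}\varepsilon\le C_mR^m\varepsilon$.

*Proof of* (i). Let $z=R\xi\in\Omega_R\setminus E$. By (4.3), $(\tau,\tau\xi)\in G$. Write the corresponding vector in (3.4) as $(\alpha,-p)$, so that $|p|\le2/\varepsilon$. We claim that

$$\forall\xi'\in\mathbb R^m:\qquad\widehat V(\xi')\ge\widehat V(\xi)+\langle p,\xi'-\xi\rangle-\frac{|\xi'-\xi|^2}{2\varepsilon^2}. \tag{4.4}$$

If $\widehat V(\xi')<3$, take the infimum in (3.4) over $q(y)=(\tau,\tau\xi')$. Using (4.3), dividing by $\tau$ and recalling that $\tau\le1$, we obtain (4.4). If $\widehat V(\xi')\ge3$, then (4.4) holds because its right-hand side is at most $1+\varepsilon^2|p|^2/2\le3$.

In the original variables, (4.4) is (2.1) with $\lambda=\lambda_0+rp$ and $c=r/(R\varepsilon^2)$. Proposition 2.1 gives (i).

*Proof of* (ii). We have

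$$\widehat V(\xi')\ge\widehat V(\xi)-\frac3\varepsilon|\xi'-\xi|.$$

For $|\xi'-\xi|\le\varepsilon$, this follows from (4.4). Otherwise, it follows from $\widehat V(\xi')\ge0$ and $\widehat V(\xi)\le1$. Returning to $V$ gives (2.2) with $\rho=|\lambda_0|+3r/\varepsilon$, which is the stated value. $\square$

Letting $c$ grow yields the almost everywhere S-lemma, together with strong duality.

**Theorem 4.2.** *Let $f$ and $g$ be quadratic on a real vector space, and let (D) hold. For almost every feasible $z$, condition (IRC2) holds, and there are $\bar\lambda\in K^*$ and $\bar c>0$ such that, for each $\beta\in\mathbb R$, the following are equivalent:*

(a) *$f(x)\ge\beta$ whenever $g(x)-z\in K$;*

(b) *$L_{\bar c}(x,\bar\lambda;z)\ge\beta$ for all $x\in X$.*

*In particular,*

$$V(z)=\max_{\lambda\in K^*,\ c>0}\ \inf_{x\in X}L_c(x,\lambda;z),$$

*and $(\bar x,\bar\lambda)$ is a saddle point of $L_{\bar c}(\cdot,\cdot;z)$ for every solution $\bar x$ of $(P_z)$. For these $z$, inequality (2.2) also holds for some $\rho$.*

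*Proof.* Let $E(R,c)$ denote the set in Theorem 4.1. The set

$$\bigcup_{R\in\mathbb N}\ \bigcap_{c\in\mathbb N,\ c\ge r/R}E(R,c)$$

is null. Every feasible $z$ outside it belongs to some $\Omega_R\setminus E(R,c)$. For such $z$, Theorem 4.1 and Proposition 2.1 apply, and both (a) and (b) say that $V(z)\ge\beta$. $\square$

For local minimizers in a separable Hilbert space, condition (D) can be dropped.

**Theorem 4.3.** *Let $f$ and $g$ be continuous and quadratic on a separable real Hilbert space. For almost every $z\in\mathbb R^m$, every local minimizer $\bar x$ of $(P_z)$ admits $\lambda\in K^*$ with*

$$\nabla f(\bar x)=\sum_{i=1}^m\lambda_i\nabla g_i(\bar x),\qquad\langle\lambda,g(\bar x)-z\rangle=0.$$

*Moreover, for some $c,\rho>0$, the point $\bar x$ is an unconstrained local minimizer of both $L_c(\cdot,\lambda;z)$ and $f+\rho\operatorname{dist}(g-z,K)$.*

*Proof.* For each $a$ in a countable dense subset of $X$, add the constraint $\|x-a\|^2\le\theta$. The enlarged problem has cone $K\times\mathbb R_+$ and right-hand side $(z,-\theta)$. It satisfies (D) by Remark 2.1. By Fubini's theorem, for almost every $z$, the conclusions of Theorem 4.2 hold for every such $a$ and almost every feasible $\theta$. Fix such a $z$.

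Let $\bar x$ be optimal within distance $\delta$. Choose $a$ with $\|a-\bar x\|<\delta/4$ and a nonexceptional $\theta$ with $\delta/2<\sqrt\theta<3\delta/4$. The enlarged problem then has value $f(\bar x)$. Apply (2.1) to it, keeping $\theta$ fixed. For $\|x-\bar x\|\le\delta/4$ and $k\in K$, we obtain

$$f(x)-\langle\lambda,g(x)-z-k\rangle+\frac c2|g(x)-z-k|^2\ge f(\bar x).$$

Equality holds at $x=\bar x$ and $k=\bar k:=g(\bar x)-z$. Hence $\bar x$ locally minimizes $L_c(\cdot,\lambda;z)$. Differentiation in $x$ gives stationarity. Variation of $k$ gives $\langle\lambda,k-\bar k\rangle\ge0$ for all $k\in K$, so $\lambda\in K^*$ and $\langle\lambda,\bar k\rangle=0$. The assertion about the distance penalty follows in the same way from (2.2). $\square$

Lemma 3.1 also bounds the average number of strict local minimizers, independently of the number of variables.

**Theorem 4.4.** *Let $f$ and $g$ be quadratic on $\mathbb R^n$, let $K=\{0\}^p\times\mathbb R_+^{m-p}$, and let (D) hold. Let $\nu_R(z)$ be the number of strict local minimizers $x$ of $(P_z)$ with $f(x)-\langle\lambda_0,z\rangle+M\le rR$. Then*

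$$\int_{\mathbb R^m}\nu_R(z)\,dz\le2C_mR^m.$$

*Proof.* Use the forms (4.2), with $\Gamma$ consisting of the $m-p$ unit vectors generating $K$. Then $Y$ is finite dimensional.

A null vector of $N$ has $t=\sigma=0$. It also has $a=0$, because $\langle\lambda_0,k\rangle>0$ for $k\in\Gamma$. If such a vector is nonzero, it lies in the radical of all the forms, so $f$ and $g$ are invariant along a nonzero direction. Then $\nu_R=0$. We may therefore identify $S$ with a Euclidean unit sphere.

Let $\nu(\zeta)$ count the strict local minimizers of $q_0$ on $S\cap q^{-1}(\zeta)$. Both $\nu$ and $\nu_R$ are semialgebraic functions. We show that

$$\int_{\mathbb R^d}\nu\le2\gamma_d,\qquad d=m+1. \tag{4.5}$$

Suppose first that $A_0$ is generic. Almost every $\zeta$ is a regular value of $q|_S$, by Sard's theorem, and is not of the form $q(y)$ with $(\lambda,y)\in\Sigma(A_0)$. For such $\zeta$, every local minimizer $y$ satisfies the classical first- and second-order necessary conditions, which are the hypotheses of Lemma 3.3. Thus $y$ is an eigenvector for a simple eigenvalue $\mu_k(\lambda)$, with $k\le d+1$ and $\nabla\mu_k(\lambda)=\zeta$. The number of all local minimizers is therefore at most

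$$b(\zeta):=2\sum_{k\le d+1}\#\{\lambda\in O_k:\nabla\mu_k(\lambda)=\zeta\}.$$

By (F1) and Lemma 3.1(i), $\int b\le2\gamma_d$.

In general, approximate $A_0$ by generic matrices, with corresponding functions $b_j$. The compact sets $S\cap q^{-1}(\zeta)$ do not change. Any finite collection of strict local minimizers gives at least as many local minimizers after a sufficiently small perturbation of the objective. Hence $\nu\le\liminf_jb_j$ almost everywhere, and Fatou's lemma proves (4.5).

Finally, let $\tau\in[1/8,1/4]$. Each point counted by $\nu_R(z)$ lifts, as in (4.3), to a point of $S\cap q^{-1}(\tau,\tau z/R)$ with $t=\sqrt\tau$. The variables $a_k$ and $\sigma$ are determined up to sign, so this lift is a strict local minimizer. Thus $\nu_R(z)\le\nu(\tau,\tau z/R)$. Integrating in $z$ and $\tau$ gives

$$8^{-(m+1)}R^{-m}\int\nu_R\le\int\nu\le2\gamma_{m+1}.\qquad\square$$

Two examples show that the rate and the degree cannot be improved.

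**Example 4.1.** Let $X=\mathbb R$, $K=\mathbb R^2_+$, $f(x)=(x+1)^2$ and $g(x)=(x^2,x)$. Condition (D) holds by Remark 2.1. For $1\le a\le2$ and $0<\delta\le1$, put $z=(a^2,-a+\delta)$. The feasible set is $[a,\infty)$, so

$$V(z)=(a+1)^2,\qquad\text{whereas}\qquad V(a^2,-a)\le(a-1)^2.$$

Near $z$, the function $V$ does not depend on its second argument. Hence (2.1) forces $\lambda_2=0$, and then $c\delta^2\ge8$. Similarly, (2.2) forces $\rho\delta\ge4$.

All these points $z$ lie in one set $\Omega_R$. For $c\ge8$, parabolic separation therefore fails on a subset of $\Omega_R$ of area at least $3\sqrt{8/c}$. For $\rho\ge4$, exact penalization fails on a subset of area at least $12/\rho$. Both rates in Theorem 4.1 are thus optimal for $m=2$. Adding inequality constraints with $g_i=0$ gives the same conclusion for every $m>2$.

A polynomial of degree at most three that is bounded below is quadratic. Under (D), the next degree to consider is therefore four. The following example adapts Kupka's construction [17].

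**Example 4.2.** Let $X=\ell^2$, $m=1$ and $K=\{0\}$. For $k\ge1$, put $t_k:=2^{k/8}x_k$ and $\eta_k:=2^{-k/2}/20$. With $\chi(t):=3t^2-2t^3$, define the continuous polynomials

$$g(x):=\sum_k2^{-k}\chi(t_k),\qquad f(x):=\sum_k2^{-k}\big(16t_k^2(1-t_k)^2+\eta_k\chi(t_k)\big).$$

We have

$$\operatorname{dist}(\chi(t),\{0,1\})\le8t^2(1-t)^2.$$

For $t\le1/2$, this follows from $3-2t\le8(1-t)^2$. For $t\ge1/2$, use $\chi(1-t)=1-\chi(t)$.

For a binary sequence $b$, put $z(b):=\sum_k2^{-k}b_k$ and $F(b):=\sum_k2^{-k}\eta_kb_k$. Given $x$, let $b'_k\in\{0,1\}$ be nearest to $\chi(t_k)$. Then

$$f(x)\ge F(b')+\sum_k2^{-k}|\chi(t_k)-b'_k|\ge F(b')+|g(x)-z(b')|. \tag{4.6}$$

In particular, $f\ge|g|-1$, so (D) holds.

Let $T$ be the set of $z\in[0,1]$ with $\operatorname{dist}(z,2^{-k}\mathbb Z)\ge2^{1-k}\eta_k$ for every $k$. Its measure is at least $1-4\sum_k\eta_k>1/2$. Take $z=z(b)\in T$. If $b'$ first differs from $b$ at position $k$, then a point of $2^{-k}\mathbb Z$ lies between $z$ and $z(b')$. Hence

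$$|z-z(b')|\ge2^{1-k}\eta_k\ge|F(b)-F(b')|.$$

By (4.6), $V(z)\ge F(b)$. Equality holds, as the choice $t_k=b_k$ shows.

Changing the $k$th digit gives

$$V(z\pm2^{-k})\le V(z)\pm2^{-k}\eta_k,$$

with the upper sign if $b_k=0$ and the lower sign if $b_k=1$. Both cases occur infinitely often. Suppose that (2.1) holds. The upper sign gives $\lambda\le\eta_k+c2^{-k-1}$ for infinitely many $k$, so $\lambda\le0$. The lower sign then gives $\eta_k\le c2^{-k-1}$ for infinitely many $k$, which is false. Thus no $z\in T$ admits a regular parabolic separation, for any $\lambda$ and $c$.

## 5. Conclusions

For quadratic problems satisfying (D), image regularity holds for almost every feasible right-hand side. The separation function can be taken from a fixed family with $m+1$ real parameters. After normalization, the measure of the exceptional set is controlled by the penalty parameter and the number of constraints alone. This gives strong duality with dual attainment, almost everywhere, in spaces of any dimension.

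Unlike the classical S-lemma, inequality (1.1) is quartic in $x$, and we do not provide a semidefinite certificate for it. It would be useful to know whether, outside a set of right-hand sides of small measure, optimality has a sum-of-squares certificate of degree independent of the number of variables. The optimal growth of $C_m$ is also left open.
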